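\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{times,fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Approximation Scheme for Co-Scheduling Tasks\\ with Independent Random Execution Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the co-scheduling of parallel tasks whose execution times are random. Tasks are grouped into packs that run one after the other. Each task receives a number of processors, and a pack lasts until its slowest task finishes. We assume that tasks are independent, and that a finite distribution is listed for each task and each processor count; the distributions are otherwise arbitrary. We give a polynomial-time approximation scheme for the whole trade-off between expected makespan and expected mean response time: for fixed $\eps>0$, it outputs a list in which every co-schedule is matched within a factor $1+\eps$ on both criteria at once. The number of processors and the maximum pack size are part of the input. For the makespan of sequential tasks we obtain an efficient scheme, and we show that no fully polynomial one exists unless $\mathrm{P}=\mathrm{NP}$. Under the same hypothesis, the makespan of arbitrarily dependent tasks admits no approximation scheme, even on three processors.
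\end{abstract}

\section{Introduction}

Few parallel applications can use a whole platform efficiently, so it pays to run several of them side by side. Aupy, Shantharam, Benoit, Robert and Raghavan~\cite{aupy} formalized this as \emph{co-scheduling}: the applications are divided into \emph{packs}, the members of a pack share the processors, and the next pack starts when all of them have finished. They gave a $3$-approximation for the total execution time, or makespan, when pack sizes are unrestricted. Their experiments show gains in mean response time as well.

These results need exact execution times. Actual times vary with the data, with system noise and with failures. Packs are especially sensitive to this, because one late task holds up the whole platform. Replacing times by their means is not a remedy. Take $p=h^2$ processors and $hp$ sequential tasks. Among them, $p$ tasks independently take time $h$ with probability $1/h$ and time $0$ otherwise, and the others take time~$1$. All means equal~$1$, so all partitions into $h$ full packs look alike. Yet the expected makespan is below $2h$ if the random tasks share a pack, and above $h^2/2$ if they are spread evenly.

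More formally, we are given $p$ processors, a bound $k$ on the number of tasks per pack, and the distribution of the execution time of each task on each number of processors. We must choose the packs, their order, and the processor counts. We care about both the expected makespan, which matters to the platform owner, and the expected mean response time, which matters to users.

Our main result is that, for independent tasks with explicitly listed finite distributions, every achievable pair of values can be approached within $1+\eps$ in polynomial time (Theorem~\ref{th.main}). In particular, each criterion has a polynomial-time approximation scheme (PTAS), even when compared with policies that choose the packs adaptively. We need no bound on variances, no stochastic ordering of the tasks, and no monotonicity of the speed-up profiles. We know of no earlier approximation scheme for either criterion with random times, even for sequential tasks, a case that goes back to Koole and Righter~\cite{koole}.

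The proof rests on two ideas. First, the expected duration of a pack is close to a minimum of \emph{additive} functions of its tasks, and a constant number of such functions suffices for each time scale (Theorem~\ref{th.types}). This turns the problem into a deterministic one, with a fixed charge per pack and a charge per task. Second, every co-schedule has a point in time at which a few tasks can be inserted with little harm to either criterion (Lemma~\ref{lem.pivot}). As a result, exact packing is needed in only a constant number of packs, although the response time depends on a logarithmic number of time scales.

We also show that several natural strengthenings are impossible under standard complexity hypotheses (Theorem~\ref{th.hard}). The degree of the polynomial must depend on $\eps$ in general. For the makespan of sequential tasks this can be avoided (Theorem~\ref{th.seq}), but the running time cannot be polynomial in $1/\eps$. Finally, independence cannot be dropped, although it can be weakened (Theorem~\ref{th.states}).

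Section~\ref{sec.related} reviews earlier work, and Section~\ref{sec.pb} defines the model. Section~\ref{sec.theory} presents the lower bounds, the analysis of a single pack, and the approximation schemes. Section~\ref{sec.conc} lists limitations and open questions.

\section{Related work}
\label{sec.related}

With deterministic times, Aupy et al.~\cite{aupy} show that makespan minimization is polynomial for $k\le2$ and strongly NP-hard for $k\geq3$. Their $3$-approximation is for $k=p$, and assumes that time does not increase, and work does not decrease, with the number of processors. Sun et al.~\cite{sun} extend pack scheduling to several resource types. Packs are also called shelves. Turek et al.~\cite{turek} use them to approximate the mean response time within a constant factor when processor counts are fixed. Without the pack constraint, the deterministic makespan problem has approximation schemes~\cite{jansenthole,jansenland}.

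With sequential tasks, the platform is a batching machine~\cite{brucker}. The deterministic makespan is then minimized by sorting, and Cai et al.~\cite{cai} give a PTAS for the total completion time. Koole and Righter~\cite{koole} study random processing times, for both makespan and flow time. They show that optimal policies can be counter-intuitive, prove structural properties, and obtain an exact algorithm in a restricted setting. Our model contains both this problem, for finite distributions, and that of~\cite{aupy}.

Expected maxima also appear in stochastic load balancing~\cite{krt,de}, where the objective is a maximum of sums and not a sum of maxima. Closer to our work, Chen et al.~\cite{chen} and Segev and Singla~\cite{segev} give approximation schemes for selecting one set of independent variables with the largest expected maximum. Taking logarithms of probabilities to obtain additive quantities, as in~\cite{chen}, is our starting point too. However, we must partition all the variables into an unbounded number of sets, under capacity constraints.

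We use several known techniques. Replacing a concave cost by its tangents is standard in facility location~\cite{hmm}. Geometric time intervals are used as in Afrati et al.~\cite{afrati}, and the enumeration of logarithmically many rounded values follows Chekuri and Khanna~\cite{chekuri}. Lemma~\ref{lem.labels} adapts linear grouping~\cite{vega} and its use with cardinality constraints~\cite{caprara}. Lemma~\ref{lem.round} is an iterative relaxation in the manner of Beck and Fiala~\cite{beck}. We prove the versions that we need.

\section{Problem definition}
\label{sec.pb}

There are $n$ tasks $T_1,\dots,T_n$ and $p$ identical processors. A pack may hold at most $k\le p$ tasks.

\textbf{Execution profiles --}
On $j$ processors, $T_i$ takes a random time $X_{i,j}\ge0$. For every $i$ and every $1\le j\le p$, the input lists the finitely many values of $X_{i,j}$ and their probabilities, as rational numbers. The input size $|\mathcal I|$ is thus at least $np$. Unless stated otherwise, the vectors $(X_{i,1},\dots,X_{i,p})$ of different tasks are mutually independent. We write
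\[
F_{i,j}(t)=\Pr(X_{i,j}\le t),\qquad \mu_{i,j}=\E X_{i,j},\qquad \mu_i=\min_j\mu_{i,j}.
\]
Tasks are \emph{sequential} if $X_{i,j}$ does not depend on $j$.

\textbf{Co-schedules --}
An \emph{item} $(i,j)$ stands for task $T_i$ on $j$ processors, and its \emph{width} is $j$. A \emph{pack} $P$ is a nonempty set of at most $k$ items, from distinct tasks, of total width at most $p$. Its cost is its expected duration,
\[
\cost(P)=\E\max_{(i,j)\in P}X_{i,j}=\int_0^\infty\Big(1-\prod_{(i,j)\in P}F_{i,j}(t)\Big)\,dt .
\]
This number can be computed exactly in polynomial time, and
\begin{equation}
\label{eq.sandwich}
\max_{(i,j)\in P}\mu_{i,j}\le\cost(P)\le\sum_{(i,j)\in P}\mu_{i,j}.
\end{equation}
To run $T_i$ \emph{alone} is to give it a pack of its own, of cost $\mu_i$.

A \emph{co-schedule} $S$ is a sequence of packs $P_1,\dots,P_m$ in which each task occurs once. Packs run in this order, without interruption. The expected makespan and the expected total response time are
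\[
M(S)=\sum_v\cost(P_v),\qquad
R(S)=\sum_v\sum_{(i,j)\in P_v}\Big(\sum_{v'<v}\cost(P_{v'})+\mu_{i,j}\Big).
\]
The expected mean response time is $R(S)/n$. As in~\cite{aupy}, a task leaves as soon as it finishes. Our results also hold under the \emph{batch convention}, where a task leaves with its pack, so that $\cost(P_v)$ replaces $\mu_{i,j}$. In both cases, Equation~\eqref{eq.sandwich} gives
\begin{equation}
\label{eq.RM}
R(S)\ge M(S)\ge\max_i\mu_i .
\end{equation}
For the first inequality, it is enough to count the tasks of the last pack.

\textbf{Optimization problem --}
A list of co-schedules is an \emph{$\eps$-Pareto list} if, for every co-schedule $S^\star$, it contains some $S$ with
\[
M(S)\le(1+\eps)M(S^\star)\quad\text{and}\quad R(S)\le(1+\eps)R(S^\star).
\]
From such a list we can minimize any nonnegative combination of $M$ and $R$ within $1+\eps$. We can also do so for one criterion under a bound on the other, if the bound may be exceeded by a factor $1+\eps$.

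A single co-schedule would not suffice. Let $n=k=p=h^2$. Each task takes time $1/h$ on $p$ processors; on fewer processors, it takes time $p$ with probability $1/p$ and time $0$ otherwise. Running the tasks alone gives $M=h$, and a single pack gives $R=p$. But if at least half of the tasks use $p$ processors then $R\ge ph/8$, and otherwise $M\ge p(1-e^{-1/2})\ge h^2/3$.

\textbf{Adaptive policies --}
A policy could choose each pack after observing the previous ones, possibly at random. Its total response time is the sum of the execution times, plus the duration of each pack multiplied by the number of tasks left after it. This number is known when the pack is chosen. By independence, the pack's duration and its tasks' times have conditional expectations $\cost(P)$ and $\mu_{i,j}$ at that moment. Hence the two expected criteria of the policy are the averages of $M(S)$ and $R(S)$ over the sequence $S$ that it executes. The same holds under the batch convention. Adaptivity therefore cannot improve a nonnegative combination of $M$ and $R$.

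\section{Theoretical results}
\label{sec.theory}

We begin with lower bounds (Section~\ref{sec.complexity}). We then replace pack costs by additive functions (Section~\ref{sec.pack}), which quickly settles the makespan of sequential tasks (Section~\ref{sec.seq}). The general scheme follows in Section~\ref{sec.approx}, and an extension to dependent tasks in Section~\ref{sec.dep}.

\subsection{Complexity}
\label{sec.complexity}

An approximation scheme is \emph{efficient} (an EPTAS) if it runs in time $f(\eps)|\mathcal I|^{O(1)}$ for a computable function $f$. It is \emph{fully polynomial} (an FPTAS) if $f$ is polynomial in $1/\eps$.

\begin{theorem}
\label{th.hard}
Minimizing the expected makespan has:
\begin{enumerate}
\item[(i)] no FPTAS for independent sequential tasks with $k=p=3$, unless $\mathrm P=\mathrm{NP}$;
\item[(ii)] no PTAS for dependent sequential tasks with $k=p=3$, whose joint distribution is given as a list of scenarios, unless $\mathrm P=\mathrm{NP}$;
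\item[(iii)] no EPTAS for deterministic tasks with arbitrary profiles, unless $\mathrm{FPT}=\mathrm W[1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) It is NP-complete to decide whether the vertices of a graph can be partitioned into triangles~\cite{garey}. Take a graph with $n$ vertices, where $3$ divides $n$, and with edges $e_1,\dots,e_m$. Let $\eta=1/(2m)$, $a_h=(m+h-1)\eta$ and $Z=3mn+1$. Each vertex $i$ is a task, whose distribution function is $0$ on $[0,Z)$. This interval is followed by $m$ intervals, the $h$-th of length $a_h^{-3}\le8$. On the $h$-th interval the function equals $a_h(1+\eta)$ if $i\in e_h$, and $a_h$ otherwise. Afterwards it equals $1$. It is non-decreasing, because $a_h(1+\eta)\le a_{h+1}\le1$.

Every pack costs between $Z$ and $Z+8m$. So using more than $n/3$ packs is worse, by at least $1$, than any partition into triples. A triple $P$ that spans $e(P)$ edges costs
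\[
Z+\sum_h a_h^{-3}-m-\eta\sum_{i\in P}\deg(i)-\eta^2e(P).
\]
The makespan of a partition into triples is therefore a fixed value minus $\eta^2\sum_Pe(P)$. This sum is at most $n$, with equality exactly for a partition into triangles. The gap $\eta^2$ is an inverse polynomial fraction of the optimum, which is $O(mn^2)$, so an FPTAS would decide the question.

(ii) Petrank~\cite{petrank} proved that there are constants $B$ and $\alpha>0$ with the following property. Among instances of three-dimensional matching with at most $B$ triples per element, it is NP-hard to distinguish those with a perfect matching from those where every matching misses at least a fraction $\alpha$ of the elements.

We apply the reduction to triangles from~\cite{garey}. The elements are vertices. For each triple and each element $x$ in it, add new vertices $x',x'',x^*$ and the triangles $\{x,x',x''\}$ and $\{x',x'',x^*\}$. Join the three starred vertices of the triple by a triangle. The graph has $n$ vertices, at most $1+3B$ times the number of elements, and $m\le2n$ edges. A perfect matching yields a partition into triangles. Conversely, if disjoint triangles cover the nine new vertices of a triple, those triangles cover all three of its elements or none. So disjoint triangles that miss $y$ vertices yield a matching that misses at most $4y$ elements. In a negative instance we thus have $y\ge\beta n$, where $\beta=\alpha/(4+12B)$.

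Let the vertices be the tasks. Draw one edge uniformly; its two ends take time $1$, and all other tasks take time~$0$. Then $mM(S)=2m-\sum_Pe(P)$. We have $e(P)=|P|$ for a triangle, and $e(P)\le2|P|/3$ for any other pack. Hence the minimum of $mM(S)$ is $2m-n\le3n$ in a positive instance, and at least $2m-n+\beta n/3$ in a negative one.

(iii) Bin packing with sizes in unary is W[1]-hard when parameterized by the number $h$ of bins~\cite{jkms}. Let $k=p$ be the bin capacity. An object of size $a$ becomes a task that takes time $1$ on at least $a$ processors, and time $h+1$ on fewer. The optimum is at most $h$ if the objects fit, and at least $h+1$ otherwise. An EPTAS with $\eps=1/(2h)$ would distinguish these cases in fixed-parameter time.
\end{proof}

\subsection{Cost of a pack of tasks}
\label{sec.pack}

From now on, $1/\eps\ge100$ is an integer and $n\ge2$. A \emph{scale} is a number $\lambda=2^hn/\eps$, where $h\ge0$ is an integer. Let $Q=4^{1/\eps^2}$.

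\begin{theorem}
\label{th.types}
For each scale $\lambda$, one can compute at most $Q$ \emph{types}, in time $Q\cdot(|\mathcal I|+\log\lambda+1/\eps)^{O(1)}$. A type $\tau$ consists of its scale $\lambda_\tau=\lambda$, an integer $f_\tau\in[\eps\lambda,2\lambda]$, and \emph{charges} $c_\tau(i,j)\in\mathbb N\cup\{\infty\}$, which are finite only if $\mu_{i,j}\le\lambda$. The lengths
\[
L_\tau(P)=f_\tau+\sum_{(i,j)\in P}c_\tau(i,j)
\]
have the following properties, for every pack $P$:
\begin{enumerate}
\item[(i)] $\cost(P)\le L_\tau(P)$ for every type $\tau$;
\item[(ii)] if $\cost(P)\le\lambda$, then $L_\tau(P)\le\cost(P)+8\eps\lambda$ for some type $\tau$ of scale $\lambda$.
\end{enumerate}
\end{theorem}

Property (i) holds for every pack, whatever its distribution. This is what lets us regroup the tasks of a type freely.

\begin{proof}
For $g,F\in[0,1]$, let $\Phi(g,F)=1-g+g\ln g-g\ln F$. We use the conventions $0\ln0=0$, and $-g\ln0=\infty$ for $g>0$. For positive $g$ and $F$,
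\[
\Phi(g,F)-(1-F)=F-g-g\ln(F/g).
\]
This difference is nonnegative, since $\ln x\le x-1$, and it is at most $F-g$ when $g\le F$. Both facts remain true if $g$ or $F$ is zero. When $g=1$ and $F\ge1-\eps$, the difference is at most $(1-F)^2/F\le2\eps(1-F)$.

Cut $[0,\lambda/\eps)$ into $1/\eps^2$ cells of length $\eps\lambda$. Consider the non-decreasing functions $g:[0,\infty)\to[0,1]$ that equal a multiple of $\eps^2$ on each cell, are constant on each cell, and equal $1$ from $\lambda/\eps$ on. There are $\binom{2/\eps^2}{1/\eps^2}\le Q$ of them. For each one, define the nonnegative quantities
\[
f^g=\int_0^\infty\big(1-g(t)+g(t)\ln g(t)\big)\,dt,\qquad
c^g(i,j)=-\int_0^\infty g(t)\ln F_{i,j}(t)\,dt .
\]
Let $F=\prod_{(i,j)\in P}F_{i,j}$. The logarithm turns this product into a sum, so
\begin{equation}
\label{eq.tangent}
f^g+\sum_{(i,j)\in P}c^g(i,j)=\int_0^\infty\Phi(g(t),F(t))\,dt\ \ge\ \cost(P).
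\end{equation}

Suppose that $\cost(P)\le\lambda$. On each cell, let $g$ be the value of $F$ at the left end, rounded down to a multiple of~$\eps^2$. Since $F$ increases by at most $1$ overall, the cells contribute at most
\[
\int_0^{\lambda/\eps}(F-g)\,dt\le\eps\lambda+\eps^2\cdot\lambda/\eps=2\eps\lambda
\]
to the gap in~\eqref{eq.tangent}. For $t\ge\lambda/\eps$, Markov's inequality gives $F(t)\ge1-\eps$, so this range contributes at most $2\eps\cost(P)$. The gap is thus at most $4\eps\lambda$.

It remains to round. Each finite $f^g$ or $c^g(i,j)$ is a rational number plus a rational combination of logarithms of rationals. In polynomial time, we replace it by an integer upper bound that exceeds it by at most $2$. This adds at most $2(n+1)\le3\eps\lambda$ to a length. We then add the integer $\eps\lambda$ to the constant term, and set a charge to $\infty$ whenever $\mu_{i,j}>\lambda$. By~\eqref{eq.sandwich}, the last change does not affect packs of cost at most $\lambda$. Now (i) and (ii) hold. A type that realizes (ii) has $f_\tau\le(1+8\eps)\lambda$, so we may discard all types with $f_\tau>2\lambda$.
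\end{proof}

If all $\mu_i$ are zero, running every task alone is optimal for both criteria. Otherwise, we change the time unit so that $\max_i\mu_i=n^3/\eps$. Running every task alone then gives $M\le R\le n^5/\eps$. By~\eqref{eq.RM}, this dominates every co-schedule whose makespan exceeds $n^5/\eps$. So we only need to compete with a co-schedule $S^\star=(P_1,\dots,P_m)$ such that $M(S^\star)\le n^5/\eps$, and we only need the $O(\log n)$ scales up to $2n^5/\eps$.

For each pack $P_v$ of $S^\star$, take the smallest scale $\lambda\ge\cost(P_v)$ and a type given by Theorem~\ref{th.types}(ii). The resulting length $L_v$ satisfies
\begin{equation}
\label{eq.length}
\eps\lambda\le L_v\le2\lambda,\qquad \cost(P_v)\le L_v\le(1+16\eps)\cost(P_v)+8n .
\end{equation}
We call $s_v=L_1+\dots+L_{v-1}$ the \emph{start} of $P_v$. Let $\hat M$ and $\hat R$ be the two criteria of $S^\star$, computed with lengths in place of costs. By~\eqref{eq.RM} and~\eqref{eq.length},
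\begin{equation}
\label{eq.hat}
\hat M\le(1+24\eps)M(S^\star),\qquad\hat R\le(1+24\eps)R(S^\star).
\end{equation}

\subsection{Sequential tasks}
\label{sec.seq}

\begin{theorem}
\label{th.seq}
Minimizing the expected makespan of independent sequential tasks has an EPTAS, with $k$ and $p$ part of the input.
\end{theorem}

\begin{proof}
Let $S^\star$ be optimal, with one processor per task. Guess the power of two $Z$ such that $\hat M\le Z<2\hat M$. Call a type \emph{cheap} if its scale is at most $\eps Z/(4Q)$. By~\eqref{eq.length}, at most $4Q/\eps^2$ packs of $S^\star$ have a type that is not cheap, and their scales are at most $Z/\eps$. Guess the number $z_\tau$ of packs of each such type. For a given $Z$, the number of guesses depends only on $\eps$.

Treat $z_\tau$ as a nonnegative variable for cheap types, and use variables $y_{i,\tau}\ge0$ for the pairs with finite charge. Solve
\[
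\text{minimize }\sum_\tau f_\tau z_\tau+\sum_{i,\tau}c_\tau(i,1)\,y_{i,\tau}
\quad\text{subject to}\quad
\sum_\tau y_{i,\tau}=1\ \ \forall i,\qquad\sum_iy_{i,\tau}\le kz_\tau\ \ \forall\tau .
\]
For the right guess, the optimum is at most $\hat M$. Round every $z_\tau$ up. As the scales form a geometric sequence, this costs at most $\sum_{\tau\text{ cheap}}2\lambda_\tau\le\eps Z$. With $z$ fixed and integral, we have a transportation problem, so we can make $y$ integral at no extra cost. Split the tasks of type $\tau$ arbitrarily into at most $z_\tau$ packs. By Theorem~\ref{th.types}(i), the expected makespan is at most $(1+2\eps)\hat M$. We return the best co-schedule over all guesses, and conclude by~\eqref{eq.hat}.
\end{proof}

\subsection{Approximation scheme}
\label{sec.approx}

We now allow parallel tasks and both criteria. Algorithm~\ref{algo} enumerates rough descriptions of $S^\star$, called \emph{skeletons}, which divide time into \emph{segments}. Tasks with a large $\mu_i$, called \emph{big}, are placed by dynamic programming. The others are placed by rounding a linear program. Rounding evicts a few tasks, and these run alone at suitable times. Each step is specified below.

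\begin{algorithm}[htb]
\caption{\textsc{Pack-Pareto}}
\label{algo}
Compute the types of Theorem~\ref{th.types}\;
Output the co-schedule that runs every task alone\;
\ForEach{candidate skeleton (Lemma~\ref{lem.enum})}{
Assign the big tasks by dynamic programming\;
Solve linear program~\eqref{eq.lp} for the other tasks\;
Label and round its solution (Lemmas~\ref{lem.labels} and~\ref{lem.round})\;
Form the packs of each segment, and reinsert the evicted tasks\;
Output the co-schedule, unless one of these steps failed\;
}
\end{algorithm}

\begin{theorem}
\label{th.main}
For every fixed $\eps>0$, an $\eps$-Pareto list can be computed in polynomial time for independent tasks whose finite distributions are listed for each processor count. Both $k$ and $p$ are part of the input.
\end{theorem}

The rest of this section proves the theorem. We keep $S^\star$, with its types, lengths and starts, from Section~\ref{sec.pack}. We use four integers or rationals that depend only on $\eps$:
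\[
\Gamma=3\eps^{-2/\eps},\qquad
\delta=\frac{\eps^3}{28\,\Gamma Q},\qquad
\nu=\min\{h\in\mathbb N:(1-\delta/4)^h\le\eps\},\qquad
K=\nu+\frac{32}{\delta}.
\]
In counting arguments, hidden constants may depend on $\eps$. The notation $O(\eps)$ hides only absolute constants.

\medskip\noindent\textbf{Choosing an insertion point --}
We first find a time $\Delta$ and a threshold $\theta$. The time is late enough that inserting a few tasks with $\mu_i\le\theta$ hardly delays the others. It is also early enough that the inserted tasks add little to the total response time.

\begin{lemma}
\label{lem.pivot}
There are a start $\Delta\in\{s_1,\dots,s_m\}$ and a number $\theta\ge0$ such that the number $N$ of packs with $L_v>\theta$ satisfies
\[
N\le N_0,\qquad(N+K)\,\theta\le2\eps\Delta,\qquad(N+K)\,\Delta\le\eps\hat R,
\]
where $N_0$ depends only on $\eps$.
\end{lemma}

\begin{proof}
Let $\Delta_c$ be the start of the $c$-th pack from the end, with $\Delta_c=0$ for $c\ge m$. Packs are nonempty, so $\sum_c\Delta_c\le\hat R$. Let $H=2^{1+2/\eps}$, choose $C_0$ with $\sum_{c=K}^{C_0}1/c>H/\eps$, and set $N_0=HC_0$. Some $C\in\{K,\dots,C_0\}$ satisfies $C\Delta_C\le\eps\hat R/H$, since otherwise the $\Delta_c$ would sum to more than $\hat R$. Let $\Delta=\Delta_C$. If $\Delta=0$, then $m\le C_0$ and we take $\theta=0$.

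Otherwise, for $1\le h\le2/\eps$, let $\theta_h=\eps\Delta/(2^hC)$. Let $n_h$ count the packs that start before $\Delta$ and are longer than~$\theta_h$. The thresholds $\theta_h$ below a length $L_v$ sum to at most $2L_v$, so $\sum_hn_h\theta_h\le2\Delta$. Hence some $h$ has $n_h\theta_h\le\eps\Delta$, that is, $n_h\le2^hC$. Take $\theta=\theta_h$. Then
\[
N+K\le n_h+2C\le2^{h+1}C\le HC,
\]
and the three inequalities follow.
\end{proof}

A pack is \emph{heavy} if $L_v>\theta$. A task is \emph{big} if $\mu_i>\theta$, and \emph{small} otherwise. By~\eqref{eq.sandwich} and~\eqref{eq.length}, every big task lies in a heavy pack of $S^\star$.

\medskip\noindent\textbf{Skeletons --}
Let $\rho_a=(1+\eps)^a$ for $a\ge0$. \emph{Stage} $a$ consists of the packs whose start lies in $[\rho_a,\rho_{a+1})$. A pack of stage $a$ that is not heavy is \emph{long} if $L_v>\delta\rho_a$, and \emph{short} otherwise. The first pack forms an initial stage of its own, and is long unless it is heavy.

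We divide each stage into segments. Its short packs, if there are any, form one \emph{bulk} segment, which comes first. Each other pack then forms a \emph{single} segment, heavy or long, in the original order. Number all segments $1,\dots,U$, stage by stage.

The \emph{budget} $B_u$ of a single segment is its length, rounded up to a power of $1+\eps$. For the bulk segment of stage~$a$, we add $\delta\rho_a$ to its total length before rounding. Let $D_u=B_1+\dots+B_u$ and $D_0=0$. Let $u^\star$ be the number of segments that precede the stage of the pack starting at $\Delta$. For a long segment $u$, let $\varphi(u)$ be the first index such that $D_{\varphi(u)}\ge D_u/\eps$.

\begin{lemma}
\label{lem.segments}
The segments have the following properties.
\begin{enumerate}
\item[(a)] If $P_v$ is in segment $u$, then $D_{u-1}\le(1+6\eps)s_v$ and $D_u\le(1+6\eps)(s_v+L_v)$.
\item[(b)] If $u$ is the bulk segment of stage $a$, then $\rho_a\le D_{u-1}\le D_u\le\min\{2\rho_a,(1+6\eps)D_{u-1}\}$.
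\item[(c)] If $u$ is not heavy, then $B_u\ge\delta D_u/4$.
\item[(d)] $\Delta/2\le D_{u^\star}\le2\Delta$.
\item[(e)] The index $\varphi(u)$ exists for every long $u$, and $\sum_{u\text{ long}}D_{\varphi(u)}\le KD_{u^\star}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (a) and (c) are clear for the first pack. Consider stage $a$, and let $s\in[\rho_a,\rho_{a+1})$ be its first start. Its short packs have total length at most $(\eps+\delta)\rho_a\le2\eps\rho_a$. The terms $\delta\rho_{a'}$ added in stages $a'\le a$ also sum to at most $2\eps\rho_a$, because $\delta\le\eps^2$. Before rounding, a single segment of this stage is thus delayed by at most $4\eps\rho_a$, and the bulk segment ends by time $s+4\eps\rho_a$. Rounding multiplies times by at most $1+\eps$, and $(1+\eps)(1+4\eps)\le1+6\eps$. This gives (a).

For the bulk segment we get $s\le D_{u-1}\le D_u\le(1+6\eps)s$, hence (b). Property (c) follows for this segment from $B_u\ge\delta\rho_a$. For a long segment, (a) gives $D_u\le2\rho_a+2L_v\le4B_u/\delta$.

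If $\Delta=0$, then $u^\star=0$ and (d) holds. Otherwise, the stage that contains the start $\Delta$ begins no earlier than $\Delta/(1+\eps)$. This gives the lower bound in (d), and (a) gives the upper bound.

For (e), a long segment has $B_u\le2\theta$. By (c), Lemma~\ref{lem.pivot} and (d),
\[
D_u\le\frac{8\theta}{\delta}\le\frac{32\,\eps}{K\delta}\,D_{u^\star}\le\eps D_{u^\star},
\]
so $\varphi(u)\le u^\star$. Let $u_1<u_2<\cdots$ be the long segments. By (c), $D_{u_h}\le(1-\delta/4)D_{u_{h+1}}$. Hence $\varphi(u_h)\le u_{h+\nu}$ for all but the last $\nu$ of them, and
\[
\sum_hD_{\varphi(u_h)}\le\sum_hD_{u_h}+\nu D_{u^\star}\le(4/\delta+\nu)D_{u^\star}.\qedhere
\]
\end{proof}

The \emph{skeleton} of $S^\star$ records the following data:
\begin{itemize}
\item the kind and budget of every segment, and the type $\tau_u$ of every single segment;
\item the index $u^\star$ and the set of big tasks;
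\item for every heavy segment, the \emph{load} of its big tasks: their number, total width and total charge.
\end{itemize}

\begin{lemma}
\label{lem.enum}
In polynomial time, and without knowing $S^\star$, one can enumerate a family of candidates that contains its skeleton.
\end{lemma}

\begin{proof}
We have $1\le D_1\le D_U\le2n^5/\eps$. There are at most $N_0$ heavy segments, so Lemma~\ref{lem.segments}(c) gives $U=O(\log n)$. The non-decreasing sequence $(\lfloor\log_2D_u\rfloor)_u$ has $O(\log n)$ terms, taken from $O(\log n)$ values. There are $2^{O(\log n)}$ such sequences, and $3^U$ ways to choose the kinds.

Fix these choices. By Lemma~\ref{lem.segments}(c), a segment that is not heavy has $O(1)$ possible budgets. A long segment has $O(1)$ possible types, since its scale lies in $[B_u/4,B_u/\eps]$ by~\eqref{eq.length}. This gives another factor $2^{O(\log n)}$. Each heavy segment has polynomially many possible budgets, types and loads, because charges are integers and budgets are polynomially bounded. Finally, there are $U+1$ choices for $u^\star$, and at most $n+1$ for the set of big tasks.
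\end{proof}

A wrong candidate either fails or produces some valid co-schedule. From now on, we analyze the iteration that uses the skeleton of $S^\star$.

\medskip\noindent\textbf{Assigning tasks to segments --}
The \emph{price} of item $(i,j)$ in segment $u$ is $\pi_u(i,j)=D_{u-1}+\mu_{i,j}$. Under the batch convention, it is $\pi_u(i,j)=D_u$. By Lemma~\ref{lem.segments}(a), the items of $S^\star$ have total price at most $(1+6\eps)\hat R$.

We give each big task a heavy segment and a width, so as to realize the recorded loads at minimum total price. A dynamic program does this by scanning the big tasks and keeping the best price for each vector of partial loads. Such a vector has at most $3N_0$ polynomially bounded integer coordinates, so the running time is polynomial.

For a single segment $u$, let $(k_u,p_u,B'_u)$ be the vector $(k,p,B_u-f_{\tau_u})$ minus the load of its big tasks, if any. For a bulk segment $u$, a type $\tau$ is \emph{allowed} if $\eps\lambda_\tau\le\delta D_{u-1}$. We use two kinds of nonnegative variables:
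\begin{itemize}
\item $y_{u,i,j}$, for a single segment $u$ and an item of a small task with $c_{\tau_u}(i,j)<\infty$ and $\mu_{i,j}\le B_u$;
\item $x_{u,\tau,P}$, for a bulk segment $u$, an allowed type $\tau$, and a pack $P$ of small tasks with $L_\tau(P)<\infty$.
\end{itemize}
The linear program is
\begin{equation}
\label{eq.lp}
\begin{array}{ll}
\multicolumn{2}{l}{\text{Minimize }\sum\pi_u(i,j)\,y_{u,i,j}+\sum x_{u,\tau,P}\sum_{(i,j)\in P}\pi_u(i,j)\ \text{ subject to}}\\[4pt]
\text{(i) }\sum_{u,j}y_{u,i,j}+\sum_{u,\tau}\sum_{P\text{ containing }T_i}x_{u,\tau,P}=1, & T_i\text{ small}\\[4pt]
\text{(ii) }\sum_{i,j}y_{u,i,j}\le k_u,\quad\sum_{i,j}j\,y_{u,i,j}\le p_u,\quad\sum_{i,j}c_{\tau_u}(i,j)\,y_{u,i,j}\le B'_u, & u\text{ single}\\[4pt]
\text{(iii) }\sum_{\tau,P}L_\tau(P)\,x_{u,\tau,P}\le B_u, & u\text{ bulk.}
\end{array}
\end{equation}

The type of a short pack of $S^\star$ is allowed, since $\eps\lambda_\tau\le L_v\le\delta\rho_a\le\delta D_{u-1}$. So $S^\star$ provides feasible solutions of both the dynamic program and the linear program. Their optimal prices therefore sum to at most $(1+6\eps)\hat R$.

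There are exponentially many variables $x_{u,\tau,P}$, but the program can be solved in polynomial time. For each pair $(u,\tau)$, build an acyclic graph whose nodes record how many small tasks have been examined, how many have been chosen, and their total width. An arc either skips the next task or chooses one of its items with finite charge, within the limits $k$ and $p$. Source-to-sink paths correspond to packs, or to the empty set. The objective and all constraints are linear in the arc flows; in particular, $f_\tau$ is multiplied by the value of the flow. We solve this formulation, decompose each flow into polynomially many paths, and discard the path of the empty set.

\medskip\noindent\textbf{Rounding --}
The next lemma replaces the packing constraints of a pair $(u,\tau)$ by a constant number of linear inequalities. In its statement, an item inherits the weight of its pack, and a pack may be split into copies that share its weight.

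\begin{lemma}
\label{lem.labels}
Given packs with positive weights of sum $z$, one can in polynomial time label their items and write at most $\Gamma$ inequalities. Each inequality bounds the number or the total width of the items with one label, and each label occurs in at most two inequalities. The weighted items satisfy all the inequalities. Any set of these labeled items that belong to distinct tasks and satisfy the inequalities can be put, in polynomial time, into at most $(1+2\eps)z+\Gamma$ packs.
\end{lemma}

\begin{proof}
Let $r_0=\min\{k,1/\eps\}$ and $G=1/\eps^2$. Rank the items of each pack by non-increasing width, and count a missing item as having width $0$. For each $r\le r_0$, sort the packs by non-increasing width of their item of rank $r$. Cut this list into $G$ groups of weight $z/G$, splitting packs if necessary. Let $w(r,b)$ be the largest width of rank $r$ in group~$b$, and let $w(r,G+1)=0$. The widths of rank $r$ in group $b$ then lie between $w(r,b+1)$ and $w(r,b)$.

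The \emph{class} of a pack is the vector $\gamma=(b_1,\dots,b_{r_0})$ of its groups. There are at most $\Gamma/3$ classes. For each class that occurs, let $z_\gamma$ be its weight, and let
\[
p_\gamma=p-\sum_{r\le r_0}w(r,b_r+1)\ge0.
\]
An item of rank $r\le r_0$ gets the label $(r,b_r)$. Any other item gets the label $\gamma$; such items exist only if $k>1/\eps$, and their width is at most $\eps p$. We allow at most $z/G$ items with label $(r,b)$. We allow at most $(k-r_0)z_\gamma$ items with label~$\gamma$, of total width at most $p_\gamma z_\gamma$. These are at most $\eps^{-3}+2\Gamma/3\le\Gamma$ inequalities, and the weighted items satisfy them.

Now take a set of items as in the statement. Open $\lceil z_\gamma\rceil$ packs for each class $\gamma$. In each, reserve one slot of width $w(r,b_r+1)$ for every $r\le r_0$. For $b<G$, the classes with $b_r=b$ provide at least $z/G$ slots of rank $r$, and these receive the items labeled $(r,b+1)$. The items labeled $(r,1)$, at most $r_0z/G\le\eps z$ in total, each get a new pack.

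Sort the items labeled $\gamma$ by non-increasing width, and cut the list into rows of $\lceil z_\gamma\rceil$ items, the last one possibly incomplete. There are at most $k-r_0$ rows. Set the first row aside, and deal every other row to the packs of class~$\gamma$, at most one item per pack. An item is no wider than the average of the previous row. Hence each pack receives a total width of at most $p_\gamma z_\gamma/\lceil z_\gamma\rceil\le p_\gamma$, and is valid.

At most $z+\Gamma/3$ items were set aside, and we put them into new packs, $1/\eps$ at a time. The total number of packs is at most $(1+\eps)(z+\Gamma/3)+\eps z+1\le(1+2\eps)z+\Gamma$.
\end{proof}

\begin{lemma}
\label{lem.round}
Suppose that each task owns a set of nonnegative variables that must sum to $1$. Suppose that there are also side inequalities of the form $a\cdot y\le\beta$ with $a\ge0$, and that each variable occurs in at most three of them. Given linear prices and a feasible point, one can choose in polynomial time one variable per task, without increasing the total price. Moreover, for each side inequality, one can name at most six chosen variables occurring in it whose removal makes it hold.
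\end{lemma}

\begin{proof}
Move to a vertex of minimum price, and permanently fix every variable that equals $0$ or $1$. Suppose that $V>0$ fractional variables remain. A task that owns one of them owns at least two, so they occur in at most $V/2$ task equations. Since we are at a vertex, they occur in at least $V/2$ of the remaining side inequalities. There are at most $3V$ such occurrences, so one of these inequalities contains at most six fractional variables. Record these variables, drop the inequality, and repeat.

The price never increases, and the process ends at an integral point. When an inequality is dropped, the variables already fixed to $1$ satisfy it. It therefore holds at the end, once we remove those of its recorded variables that were chosen.
\end{proof}

Apply Lemma~\ref{lem.labels} to each pair $(u,\tau)$ with $z_{u,\tau}=\sum_Px_{u,\tau,P}>0$. Introduce one variable for each labeled item of each weighted pack, with the weight as its value, and keep the variables $y_{u,i,j}$. As side inequalities, take those of Lemma~\ref{lem.labels}, those of line (ii) in~\eqref{eq.lp}, and one more for each bulk segment $u$:
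\begin{equation}
\label{eq.charge}
\text{total charge of the items in segment }u\ \le\ B_u-\sum_\tau f_\tau z_{u,\tau}.
\end{equation}
This is a rewriting of line (iii), where the $z_{u,\tau}$ are now constants. Each variable occurs in at most three side inequalities, all belonging to its own segment. Lemma~\ref{lem.round} thus gives every small task an item and a segment, and also a type and a label if the segment is bulk. A task is \emph{evicted} if its variable is removed for some inequality. The remaining tasks satisfy all side inequalities.

\medskip\noindent\textbf{Building the co-schedule --}
We execute the segments in order, and omit empty packs.
\begin{itemize}
\item A single segment is one pack, made of its big tasks and its remaining small tasks.
\item A bulk segment consists of the packs given by Lemma~\ref{lem.labels} for each type, followed by its evicted tasks, each run alone.
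\item A task evicted from a long segment $u$ runs alone just after segment $\varphi(u)$.
\item A task evicted from a heavy segment runs alone just after segment $u^\star$, or at the very beginning if $u^\star=0$.
\end{itemize}
We say that tasks of the last two kinds are \emph{moved}. The result is a valid co-schedule $S$.

\begin{lemma}
\label{lem.time}
For $0\le u\le U$, the total cost of the packs of $S$ up to the end of segment $u$, including the moved tasks placed just after it, is at most $(1+95\eps)D_u$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th.types}(i) and line (ii) of~\eqref{eq.lp}, a single segment costs at most its budget.

Consider a bulk segment $u'$. The scales of its allowed types sum to some $\Lambda\le2Q\delta D_{u'-1}/\eps$. By Theorem~\ref{th.types}(i), Lemma~\ref{lem.labels} and~\eqref{eq.charge}, its packs cost at most $(1+2\eps)B_{u'}+2\Gamma\Lambda$. A task assigned to type $\tau$ has finite charge, so $\mu_i\le\lambda_\tau$. Hence the tasks evicted by the inequalities of Lemma~\ref{lem.labels} cost at most $6\Gamma\Lambda$, and those evicted by~\eqref{eq.charge} cost at most $6\Lambda$. Altogether the segment costs at most
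\[
(1+2\eps)B_{u'}+14\,\Gamma\Lambda\le(1+2\eps)B_{u'}+\eps^2D_{u'-1}.
\]
There is at most one bulk segment per stage. By Lemma~\ref{lem.segments}(b), the terms $\eps^2D_{u'-1}$ with $u'\le u$ sum to at most $2\eps(1+\eps)D_u\le3\eps D_u$.

A single segment has three side inequalities, so it evicts at most $18$ tasks. Those evicted from a long segment $u'$ have $\mu_i\le B_{u'}$. They are counted only if $\varphi(u')\le u$, that is, if $D_{u'}\le\eps D_u$. The budgets of such segments sum to at most $\eps D_u$, so these tasks cost at most $18\eps D_u$.

Tasks evicted from heavy segments are small, and are counted only if $u\ge u^\star$. By Lemmas~\ref{lem.pivot} and~\ref{lem.segments}(d), they then cost at most $18N\theta\le36\eps\Delta\le72\eps D_u$. The bound follows, since $2+3+18+72=95$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Lemmas~\ref{lem.time} and~\ref{lem.segments}(a) give
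\[
M(S)\le(1+95\eps)D_U\le(1+95\eps)(1+6\eps)\hat M .
\]

We bound the expected response times by Lemma~\ref{lem.time}. A task that stays in a single segment contributes at most $1+95\eps$ times its price. A task assigned to a bulk segment $u$ contributes at most $(1+95\eps)D_u$, by~\eqref{eq.sandwich}. By Lemma~\ref{lem.segments}(b), this is at most $(1+95\eps)(1+6\eps)$ times its price. The prices sum to at most $(1+6\eps)\hat R$. By Lemma~\ref{lem.segments}(d) and (e), and by Lemma~\ref{lem.pivot}, the moved tasks contribute at most
\[
18(1+95\eps)\Big(ND_{u^\star}+\sum_{u\text{ long}}D_{\varphi(u)}\Big)
\le36(1+95\eps)(N+K)\Delta\le36\eps(1+95\eps)\hat R .
\]
These bounds hold under both conventions.

With~\eqref{eq.hat}, we obtain $M(S)\le(1+O(\eps))M(S^\star)$ and $R(S)\le(1+O(\eps))R(S^\star)$. Algorithm~\ref{algo} does not depend on $S^\star$, and it performs polynomially many iterations, each in polynomial time. Running it with $\eps$ divided by a large enough absolute constant proves the theorem.
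\end{proof}

\subsection{Dependent tasks}
\label{sec.dep}

Some sources of delay, such as a congested file system, affect all tasks together. Suppose that a hidden state $a\in\{1,\dots,d\}$ is drawn once, with probability $q_a$, and that tasks are independent given the state. The input lists the conditional distributions. By Theorem~\ref{th.hard}(ii), there is no PTAS when $d$ is part of the input, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{th.states}
For every fixed number $d$ of hidden states, Theorems~\ref{th.seq} and~\ref{th.main} remain true for co-schedules that are fixed in advance.
\end{theorem}

\begin{proof}
We have $\cost(P)=\sum_a\cost_a(P)$, where $\cost_a$ is the expected maximum of the variables $q_aX_{i,j}$ given state~$a$. If $\cost(P)\le\lambda$, then every term is at most $\lambda$. Apply the construction of~\eqref{eq.tangent} to each state, with $\eps/d$ in place of~$\eps$. A type is now a choice of one function $g$ per state, and we add the $d$ bounds. For the best choice, the total gap is at most $4\eps\lambda$. Rounding as before proves Theorem~\ref{th.types} with $Q=4^{d^3/\eps^2}$. The later proofs use only that theorem, Equation~\eqref{eq.sandwich}, and the fact that costs can be computed in polynomial time.
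\end{proof}

In this model an adaptive policy can learn the state, so we make no claim about such policies.

\section{Conclusion}
\label{sec.conc}

We have studied co-scheduling for independent tasks with explicitly listed distributions. The trade-off between expected makespan and expected mean response time can be approximated to any fixed accuracy in polynomial time, whatever the shape of the distributions and of the speed-up profiles. The key fact is that a pack's expected duration is nearly a fixed charge plus one charge per task, with few sets of charges per time scale. A fixed number of hidden states can be accommodated, whereas arbitrary dependence rules out an approximation scheme unless $\mathrm P=\mathrm{NP}$.

These results are theoretical. The exponent in Theorem~\ref{th.main} is far too large for direct use, and we have run no experiments. Equation~\eqref{eq.tangent} does suggest a simple heuristic that would be worth testing: alternate between setting $g$ to the distribution function of each pack's duration, and reassigning tasks according to their charges. We leave open weighted response times, the probability of meeting a deadline, and policies that may interrupt a pack and restart its late tasks.

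\end{document}
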